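# Sequential Peer Prediction: How Many Folds Does Cross Validation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester who learns a peer prediction bonus from her workers' labels gives them a reason to underperform. Liu and Chen (2017) remove this incentive by splitting the crowd into two groups and pricing each from the other's labels, with regret $\tilde O(T^{3/4})$ over $T$ rounds. We ask what can be achieved with $m$ groups. We show that (1) if no group can influence its own prices, the minimax regret is, up to logarithmic factors,
$$T^{\alpha_m},\qquad \alpha_m=\frac12+\frac1{3^{m-1}+1}.$$
Thus $3/4$ is optimal for two groups even with adaptive exploration, three groups give $3/5$, and no fixed number of groups reaches $1/2$. (2) A mechanism that is truthful for arbitrary workers must deny each group such influence, even if it can make side payments, provided that its price menu is finite or its groups are pairs. We also determine the optimal regret when a bounded amount of influence is tolerated.

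## 1 Introduction

Peer prediction pays for unverifiable answers by comparing them with one another (Miller, Resnick, and Zeckhauser 2005). When accurate answers take effort, the size of the bonus determines the quality of the data. A requester who does not know her workers' costs has to learn the right bonus by experiment. Workers who expect to return can then profit from making effort look expensive.

Liu and Chen (2017) address this with two-fold cross validation: each half of the crowd is priced using only the other half's labels. Their exploration schedule is fixed in advance, and this matters. If exploration were adaptive, the first half's labels would decide which prices are tested on the second half, and would thereby return to affect the first half's prices.

This raises a question about the number of folds. Is $T^{3/4}$ the true cost of cross validation with two groups, and can more groups restore adaptive learning while keeping each group's prices out of its own hands?

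Our contributions are as follows. (1) For every $m\ge2$ we give a truthful posted-price mechanism with regret $O(mT^{\alpha_m}\log T)$. It collects only labels. With workers arranged in pairs, the exponent is $3/4$ for four workers, $3/5$ for six and $15/28$ for eight. (2) We prove a lower bound of $\Omega(T^{\alpha_m}/\sqrt{\log T})$. It holds even if each group may influence its prices in $T^{1/3}$ rounds. (3) We show that truthfulness forces zero influence for finite menus and for pairs, so in these cases the lower bound covers all truthful mechanisms. (4) We find the full trade-off between influence and regret.

Section 2 gives the model and Section 3 analyzes a single round. Section 4 presents the mechanism and the bounds, and Section 5 concludes. Longer proofs are in the Appendix.

### 1.1 Related work

Dasgupta and Ghosh (2013) introduced the reward rule used here. Liu and Chen (2016) learn a bonus from reported costs. The closest work is Liu and Chen (2017), from which we take the model, the estimation of accuracy from agreement, and the use of cross validation. That paper has no lower bound. Han et al. (2025) obtain square-root regret for learning peer prediction payments in a different model, with myopic agents, where influence on future prices is not an issue.

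A seller cannot learn with sublinear regret from a single patient buyer (Amin, Rostamizadeh, and Syed 2013). Pricing an agent from other agents' data is a standard remedy in auctions (Goldberg, Hartline, and Wright 2001; Kanoria and Nazerzadeh 2021). There the seller observes bids, whereas our requester observes a response only at the price she posts. In pay-per-click auctions, deterministic truthful mechanisms must separate exploration from exploitation and incur regret of order $T^{2/3}$ (Babaioff, Sharma, and Slivkins 2009; Devanur and Kakade 2009). We follow the same plan of a characterization followed by a lower bound, for a different constraint.

Without incentives, concave bandits have regret $\tilde O(\sqrt T)$ (Agarwal et al. 2011), and our search routine uses the same idea of shrinking an interval. Making independent runs predict one another is related to consensus estimates (Goldberg and Hartline 2003) and list replicability (Dixon et al. 2023). Hierarchies of exponents also arise in batched bandits (Perchet et al. 2016; Feng, Huang, and Wang 2022). Our mechanisms may adapt in every round, and our lower bound eliminates groups rather than batches.

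## 2 Problem Formulation

### 2.1 Tasks and rewards

The crowd consists of $m\ge2$ fixed groups of bounded size. In each round $t\le T$ the requester posts a bonus, or *price*, $B_{g,t}\in[0,1]$ to each group $g$. Each group receives its own fresh tasks according to a fixed assignment pattern. True labels are independent and uniform on $\{-1,+1\}$; Appendix F discusses other priors.

Each worker has $M$ scored tasks, and each scored task is labeled by $K\ge2$ members of the group. For worker $i$'s scored task $k$, a reference $j$ is drawn uniformly from its other labelers. Worker $i$ receives the Dasgupta–Ghosh reward
$$\tfrac B2\big(L_i(k)L_j(k)-\bar L_i\bar L_j\big).$$
Here $L_i(k)$ is the reported label, and $\bar L_i,\bar L_j$ each average $d$ labels on tasks the other worker did not receive. The pattern may include unscored single-worker tasks for this purpose. Base pay is constant and is omitted. The smallest possible group is a *pair*.

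### 2.2 Workers

A label has *quality* $z$ if it is correct with probability $(1+z)/2$. Errors are independent given the true labels. A worker's *type* is $(x_L,x_H,F)$ with $0<x_L<x_H\le1$. Low effort is free and gives quality $x_L$. High effort gives quality $x_H$, at a cost drawn independently for each task from $F$ and seen before the choice. The c.d.f. $F$ is continuous and concave on $[0,\infty)$, with $F(0)=0$ and bounded support.

Types are common knowledge among workers and unknown to the requester. Workers may misreport, and they maximize expected total payment minus cost.

### 2.3 The requester

Suppose all workers share a type, and let $x(B)$ be their quality in the one-round equilibrium of Section 3. The requester's objective is
$$U(B)=P(x(B))-\eta Bx(B)^2,\qquad \eta>0.$$
The second term is proportional to the expected bonus. In the first, $P(x)$ is the accuracy of a majority of $K$ labels of quality $x$, with ties broken fairly. Since $P'(x)$ is a positive multiple of $(1-x^2)^{\lfloor (K-1)/2\rfloor}$, the function $P$ is increasing and concave on $[0,1]$.

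Write $\Delta(B)=\max_{[0,1]}U-U(B)$ for the *gap* of a price.

### 2.4 Sequential mechanisms

A mechanism chooses prices as a possibly randomized function of past prices and labels. We also allow it bounded side payments that depend on the transcript. Our own mechanisms make none, and our lower bounds do not charge for them. *Myopic play* means playing the equilibrium of Section 3 at the current price in every round.

**Definition 1.** A mechanism is *truthful* if myopic play is a Bayesian Nash equilibrium for every assignment of types to workers.

Regret is measured under myopic play with a common type:
$$R(T)=\frac1m\sum_{g=1}^m\sum_{t=1}^T\mathbb E\,\Delta(B_{g,t}).$$
So homogeneity is used for learning, but incentives may not rely on it. Liu and Chen's cross validation meets this standard.

**Definition 2.** Give each group its own type and let all play myopically. Let $\nu_g(W)$ be the expected number of rounds with $B_{g,t}\in W$. The *influence* of a mechanism is the supremum, over type profiles, groups $g$ and Borel sets $W$, of the change in $\nu_g(W)$ caused by changing only $g$'s type.

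Cross validation has influence zero. The definition constrains only expected counts, so it also admits mechanisms that do use a group's own labels. For regret bounds we make the following assumption, which corresponds to Liu and Chen's accuracy and Lipschitz conditions.

**Assumption 3.** For known constants $\gamma,\Lambda>0$, the common type has $x_L\ge\gamma$, and $x(\cdot)$ is $\Lambda$-Lipschitz on $[0,1]$.

## 3 One-round analysis

Against a truthful reference of quality $z'$, the penalty term has mean zero, so a label of quality $z$ earns $Bzz'/2$. The best response is to report truthfully and to exert effort when the cost is at most $Bz'(x_H-x_L)/2$. It has quality $\varphi(Bz')$, where
$$\varphi(y)=x_L+(x_H-x_L)\,F\big(y(x_H-x_L)/2\big).$$
On each scored task, the equilibrium qualities therefore solve
$$z_i=\varphi_i(B\bar z_{-i}),\tag{1}$$
where $\bar z_{-i}$ averages over the other labelers. On unscored tasks, workers exert low effort and report truthfully.

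System (1) has a positive solution by Brouwer's theorem. It is unique because $\varphi_i(cy)<c\varphi_i(y)$ for $c>1$: two solutions with $c=\max_i z_i/z_i'>1$ would satisfy $z_i<cz_i'$ for all $i$. With a common type, the solution satisfies $x(B)=\varphi(Bx(B))$.

**Lemma 4.**

1. For every type, $u=1/x$ is continuous, convex and nonincreasing on $[0,\infty)$.
2. Every nonconstant, Lipschitz, convex, nonincreasing $u:[0,\bar B]\to[1,\infty)$ arises on $[0,\bar B]$ from some type.
3. $U$ is a concave function of the strictly increasing quantity $\pi(B)=Bx(B)^2$.

Under Assumption 3, $\Delta$ is $\lambda$-Lipschitz with $\lambda=P'(0)\Lambda+\eta(1+2\Lambda)$. The slopes of $\pi$ lie between $\gamma^2$ and $1+2\Lambda$. Put $\kappa=(1+2\Lambda)/\gamma^2$. Since $\Delta$ is nonnegative and convex in $\pi$, its sublevel sets are intervals, and
$$\Delta(b)-\Delta(a)\le\kappa\,\frac{|b-a|}{|c-a|}\,\Delta(c)\quad\text{whenever $b$ lies between $a$ and $c\ne a$.}\tag{2}$$

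## 4 Sequential Peer Prediction with $m$ Folds

### 4.1 Challenges

The data used to price a group must be available *whatever that group does*. It is not enough to ignore the group's labels, since they may have decided which other data were collected.

**Forecasting other groups' queries.** We associate with each group an adaptive search on its own labels. That search does not choose the group's prices. Instead, the other groups' searches forecast a short list containing the prices it will need, and the whole list is posted. When the other groups disagree, a much longer list is posted. The long list protects the remaining searches from a deviating group. It costs almost no regret, because it is rarely used in a homogeneous crowd, but it must fit within the horizon.

**Where the exponent comes from.** Informally, $T$ nonadaptive queries in a window of width $\varepsilon$ reach a resolution $\varepsilon'$ with $T(\varepsilon'/\varepsilon)\varepsilon'^2\approx1$. Each additional group supports one such refinement. The first refinement is always carried out, so its length is limited by the regret $T^\alpha$ rather than by $T$. Thus $s$ groups can guarantee resolution $T^{-a_s}$, where
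$$a_0=0,\qquad a_1=\alpha/3,\qquad a_s=(1+a_{s-1})/3\quad(s\ge2).\tag{3}$$
Each group is priced from the other $m-1$, which requires $a_{m-1}=1-\alpha$. Since $\frac12-a_s=(\frac12-a_1)3^{1-s}$ for $s\ge1$, the solution is $\alpha=\alpha_m$. We use this value in (3).

### 4.2 Mechanism

Assume $m\le T$, since otherwise our regret bound is trivial. Let $v=\lceil\log_2T\rceil$. All prices lie on the grid $2^{-v}\mathbb Z\cap[0,1]$.

For a closed interval $I$ with grid endpoints, let $d_I(p)$ be the distance from $p$ to the nearer endpoint. For $r\ge1$ define
$$\mathcal N(I,r)=\bigcup_{i=0}^{v}\{p\in I\cap2^{-i}\mathbb Z:\ d_I(p)\le r2^{-i}\}.$$
This net has at most $4r(v+1)$ points. Set
$$\rho=512\kappa,\qquad w=\lceil4\kappa\rho(v+1)\rceil,\qquad \varepsilon_\ell=\lambda4^{-\ell},\qquad n_\ell=n_016^\ell .$$

To *probe* a price $p$ at level $\ell$, post it for $n_\ell$ rounds. In each round record the product of two labels on one scored task, which has mean $x(p)^2$. Clip the average to $[\gamma^2,1]$ to obtain $\hat q$, and return $P(\sqrt{\hat q})-\eta p\hat q$. By Hoeffding's inequality, some integer $n_0=O(\log T)$ makes the error at most $\varepsilon_\ell/8$ with probability at least $1-T^{-5}$.

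Imagine that each group has a *table* containing the outcome of every possible probe, whether or not it is performed. A table is *accurate* if each level-$\ell$ entry has error at most $\varepsilon_\ell/8$. The following search is defined on a complete table, up to a last level $\bar\ell$.

> **Mechanism 1** (`Local_Search`)
>
> Set $I_{-1}=I_0=[0,1]$. For $\ell=1,\dots,\bar\ell$:
>
> 1. Read the level-$\ell$ entries at $Q_\ell=\mathcal N(I_{\ell-2},\rho)\cap I_{\ell-1}$.
> 2. Let $I_\ell$ be the convex hull of the points whose entries are within $\frac32\varepsilon_\ell$ of the largest one read. If $Q_\ell$ is empty, set $I_\ell=I_{\ell-1}$.
>
> For $0\le k<\ell$, the *forecast* of level $\ell$ at level $k$ is $\Phi_{k,\ell}=\mathcal N(I_{k-1},\kappa\rho4^{\ell-k})$.

On every table, $|Q_\ell|\le w$ and $|\Phi_{k,\ell}|\le w4^{\ell-k}$. The forecast $\Phi_{0,\ell}$ does not depend on the table. A superscript will indicate whose table is used.

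**Lemma 5.** Suppose $4^{\bar\ell+1}\le T$ and the tables of $g$ and $g'$ are accurate for the same type satisfying Assumption 3. For $0\le k<\ell\le\bar\ell$,
$$\{\Delta\le\varepsilon_\ell\}\subseteq I^g_\ell\subseteq\{\Delta\le2\varepsilon_\ell\}\qquad\text{and}\qquad Q^g_\ell\subseteq\Phi^{g'}_{k,\ell}.$$

Call a set $S$ of groups *$\ell$-consistent* if $Q_j^g\subseteq\Phi^{g'}_{k,j}$ for all $g,g'\in S$, including $g=g'$, and all $0\le k<j\le\ell$. Consistency passes to subsets and to earlier levels. Every set is $0$-consistent.

> **Mechanism 2** (`SPP_Forecast`)
>
> Let $A=8m^2wn_0$. Each group has a *default price*, initially $0$. Run epochs of lengths $\tau=1,2,4,\dots$, with fresh tables, until round $T$. In each epoch:
>
> 1. Set $H=\max\{1,\tau/A\}$, $\ell_s=\lfloor a_s\log_4H\rfloor$ and $\bar\ell=\ell_{m-1}$. Level $\ell$ belongs to *stage* $s$ if $\ell_{s-1}<\ell\le\ell_s$.
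> 2. For $\ell=1,\dots,\bar\ell$, reserve a block of $mw4^{\ell-\ell_{s-1}}n_\ell$ rounds, where $s$ is the stage of $\ell$. In that block, probe group $g$ at the following prices, in increasing order.
>    - If $s=1$, use $\Phi_{0,\ell}$.
>    - If $s\ge2$ and the set of all other groups is $\ell$-consistent, use the *short list* $\bigcup_{g'\ne g}\Phi^{g'}_{\ell-1,\ell}$.
>    - Otherwise use the *long list* $\bigcup\Phi^{g'}_{\ell_{s-1},\ell}$. The union is over all $g'$ that belong to some $\ell_{s-1}$-consistent set of $s-1$ groups excluding $g$.
> 3. In all remaining rounds, post $g$'s default price to $g$.
> 4. At the end of the epoch, if the groups other than $g$ are $\bar\ell$-consistent, set $g$'s default to the left endpoint of $I^{g'}_{\bar\ell}$ for the least $g'\ne g$. Otherwise set it to $0$.

Each list fits in its block. The blocks of stage $s$ have total length at most
$$2mwn_0\,64^{\ell_s}4^{-\ell_{s-1}}\le8mwn_0H^{3a_s-a_{s-1}}\le8mwn_0H.$$
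If there are any blocks, then $H=\tau/A$, so all of them fit in the epoch. In that case also $4^{\bar\ell+1}\le4\sqrt{T/A}\le T$, as Lemma 5 requires.

The description refers to complete tables. We must check that the requester can carry it out.

**Lemma 6.** For arbitrary tables, every list and default price can be computed from probes already performed.

*Proof.* We first show:

$(\ast)$ If $\ell$ is in stage $s$ and $S$ is $\ell$-consistent with $|S|\ge s$, then each $g\in S$ is probed at every point of $Q^g_\ell$.

For $s=1$, consistency gives $Q^g_\ell\subseteq\Phi_{0,\ell}$. For $s\ge2$, choose $s-1$ members of $S\setminus\{g\}$ and let $g'$ be one of them. They are $\ell_{s-1}$-consistent. So whichever list $g$ receives contains a forecast made by $g'$, and that forecast contains $Q^g_\ell$. This proves $(\ast)$. It also applies to $S$ at all earlier levels, so the searches of its members are known through level $\ell$ once block $\ell$ ends.

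Next, before block $\ell$ the requester can decide $\ell$-consistency for every $S$ with $|S|\ge s$. By induction she can decide whether $S$ is $(\ell-1)$-consistent. If it is not, the answer is no. If it is, she knows its members' searches through level $\ell-1$, and these determine their level-$\ell$ queries and all forecasts of them.

The mechanism tests only sets of size $m-1$, and sets of size $s-1$ at level $\ell_{s-1}$. It uses their searches only if they pass. All of this is computable by the above. ∎

### 4.3 Equilibrium analysis

**Lemma 7.** `SPP_Forecast` is truthful and has influence zero.

*Proof.* The block lengths are fixed, and $g$'s lists and defaults are defined from the other groups' tables alone. Suppose those groups play myopically, and draw their tables in advance. However $g$ behaves, its probe outcomes can be extended to complete tables, and by Lemma 6 the run agrees with the description on those tables. So $g$'s prices are the same for every behavior of $g$. In particular, the influence is zero.

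Now consider one worker in $g$, with everyone else playing myopically. Given the past and the current price, his expected payoff in a round is at most his one-round equilibrium payoff at that price. Myopic play attains it, and he cannot change the prices. ∎

The next theorem shows that this way of obtaining truthfulness is forced.

**Theorem 8.** A truthful mechanism, with or without side payments, has influence zero if either

- (a) its prices come from a finite menu, which may depend on $T$ and be arbitrarily large, or
- (b) its groups are pairs.

The proof finds types that produce identical observations but earn different rents. A mechanism cannot offset the value of a price change for all of them at once. For pairs, the reason is that agreement reveals the product of two qualities but not how it is split.

### 4.4 Performance of (`SPP_Forecast`)

**Theorem 9.** Under Assumption 3, `SPP_Forecast` has $R(T)=O(mT^{\alpha_m}\log T)$. The constant depends only on $\gamma,\Lambda,\eta,K$.

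*Proof.* Write $\alpha=\alpha_m$, and fix an epoch and a group. All tables in the epoch are accurate with probability at least $1-1/T$. Failure affects only this epoch's probes and the next epoch's defaults, so failures contribute $O(1)$ in total.

On accurate tables, Lemma 5 makes every set consistent, so no long list is used. Stage 1 makes probes for $O(wn_064^{\ell_1})=O(wn_0H^\alpha)$ rounds. At a later level, the short list has at most $4mw$ prices. Each lies in some $I^{g'}_{\ell-2}$ and so has gap at most $32\varepsilon_\ell$. These levels cost
$$\sum_{\ell\le\bar\ell}O(mw\,n_\ell\varepsilon_\ell)=O(mwn_0H^{1-\alpha}).$$
Since $\alpha\ge\frac12$ and probes occur only when $H=\tau/A$, probing costs $O(A^{1-\alpha}\tau^\alpha)$.

The new default has gap at most $2\varepsilon_{\bar\ell}\le8\lambda(A/\tau)^{1-\alpha}$, also when $\bar\ell=0$. It is used for at most $2\tau$ rounds, which again costs $O(A^{1-\alpha}\tau^\alpha)$. Sum over epochs and use $A^{1-\alpha}\le\sqrt A=O(m\log T)$. ∎

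In particular, $m=1+\lceil\log_3\log T\rceil$ groups give regret $\tilde O(\sqrt T)$.

For lower bounds, Assumption 3 must leave enough types to make learning nontrivial. From now on we take $\gamma\le1/5$ and $\Lambda\ge2\eta/P'(1/2)$, and treat $m$ and the assignment pattern as fixed.

**Theorem 10.** For all large $T$, every mechanism with influence at most $T^{2\alpha_m/3}$ has
$$R(T)=\Omega\big(T^{\alpha_m}/\sqrt{\log T}\big)$$
for some type satisfying Assumption 3.

The proof starts with all groups of a decoy type and switches them, one at a time, to a type with a randomly placed optimum. Low influence means that a group's expected price counts barely change when it is switched. This limits what each switch can reveal, and recovers recursion (3).

Combining Lemma 7 with Theorems 8–10 gives our main conclusion.

**Corollary 11.** The minimax regret is $\tilde\Theta(T^{\alpha_m})$ for each of the following classes: mechanisms with influence zero; truthful mechanisms with finite menus; and all truthful mechanisms on $m$ pairs.

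### 4.5 Beyond exact cross validation

A requester might accept some influence in return for faster learning. With regret still measured under myopic play, a small amount does not change the exponent.

**Theorem 12.** For $0\le\beta<1$, the minimax regret among mechanisms with influence at most $T^\beta$ is $\tilde\Theta(T^{\alpha})$, where
$$\alpha=\min\Big\{\alpha_m,\ \frac12+\frac{1-\beta}{2\cdot3^{m-2}}\Big\}.$$

For two groups, improving the exponent $3/4$ therefore requires influence polynomially larger than $\sqrt T$.

## 5 Conclusion

We determined the cost of cross validation in sequential peer prediction for every number of folds. (1) Liu and Chen's rate is optimal for two folds, and each further fold removes roughly two thirds of the remaining distance to the exponent $1/2$. (2) For finite menus and for pairs, this cost is shared by all truthful mechanisms.

The second statement concerns fixed groups and truthfulness for all type profiles. It does not cover rematching workers, mechanisms whose incentives rely on a homogeneous crowd, or larger groups with a continuum of prices. We also do not claim that the truthful equilibrium is unique.

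# Appendix

## A Proof of Lemma 4

*Part 1.* Write $\varphi$ as an infimum of lines $c_0+c_1y$ with $c_0\ge x_L$ and $c_1\ge0$. The ratio $\varphi(Bz)/z$ is strictly decreasing in $z>0$. Hence $z\le x(B)$ if and only if $z\le c_0+c_1Bz$ for every line. It follows that
$$u(B)=\sup\frac{1-c_1B}{c_0}.\tag{4}$$
This finite function is convex, nonincreasing and lower semicontinuous, and therefore continuous on $[0,\infty)$.

*Part 2.* Write $u$ in the form (4) using its supporting lines, with $1/u(0)\le c_0\le1$ and bounded $c_1\ge0$. Put $x_L=1/u(0)$, $x_H=1/u(\bar B)$ and
$$\varphi(y)=\min\{x_H,\ \inf(c_0+c_1y)\}.$$
This function is continuous, concave and nondecreasing, with $\varphi(0)=x_L$. By (4) it generates $u$ on $[0,\bar B]$, so it reaches $x_H$ at $y=\bar Bx_H$. Solving the definition of $\varphi$ for $F$ gives a type.

*Part 3.* On $[x_L,x_H]$, the function $\varphi^{-1}(z)=\min\{y\ge0:\varphi(y)\ge z\}$ is nonnegative, nondecreasing and convex. So $z\varphi^{-1}(z)$ is convex. Since $x=\varphi(\pi/x)$ and $\varphi(\pi/z)$ is nonincreasing in $z$,
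$$x=\max\{z\in[x_L,x_H]:z\varphi^{-1}(z)\le\pi\}.$$
Thus $x$ is concave in $\pi$, and so is $P(x)-\eta\pi$. ∎

## B Proof of Lemma 5

*The intervals.* The inclusions hold at levels $-1$ and $0$ because $\Delta\le\lambda$. Assume them below level $\ell$. Put $I=I_{\ell-2}$, so that $\Delta\le32\varepsilon_\ell$ on $I$.

Take $z$ with $\Delta(z)\le\varepsilon_\ell$, so $z\in I$. Let $h$ be the smallest of $1,2^{-1},\dots,2^{-v}$ with $d_I(z)\le(\rho-1)h$. Let $p^-\le z\le p^+$ be the nearest multiples of $h$. There are two cases.

- If $h=2^{-v}$, both points lie in $I$, and $\Delta(p^\pm)-\Delta(z)\le\lambda/T\le\varepsilon_\ell/4$.
- Otherwise $h\le4d_I(z)/\rho$, so both points again lie in $I$. Applying (2) with the endpoint of $I$ on the relevant side gives $\Delta(p^\pm)-\Delta(z)\le\kappa(4/\rho)32\varepsilon_\ell=\varepsilon_\ell/4$.

In both cases $d_I(p^\pm)\le\rho h$ and $\Delta(p^\pm)\le\frac54\varepsilon_\ell\le\varepsilon_{\ell-1}$. Hence $p^\pm\in Q_\ell$. Their entries are within $(\frac54+\frac14)\varepsilon_\ell$ of the largest, so $z\in I_\ell$.

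Taking $z$ optimal shows that $Q_\ell$ contains a point of gap at most $\varepsilon_\ell/4$. Every retained point therefore has gap at most $(\frac14+\frac32+\frac14)\varepsilon_\ell=2\varepsilon_\ell$. The same holds on their convex hull, since sublevel sets are intervals.

*The forecasts.* Let $p\in Q^g_\ell$. Then $\Delta(p)\le8\varepsilon_\ell\le\varepsilon_{k-1}$, so $p\in I^{g'}_{k-1}$. For some $i\le v$, the point $p$ lies in $2^{-i}\mathbb Z$ and within $\rho2^{-i}$ of an endpoint $b$ of $I^g_{\ell-2}$. By symmetry, say $b$ is the right endpoint. Let $c$ be the right endpoint of $I^{g'}_{k-1}$.

If $c\le b$, we are done. Otherwise $b<1$, and points just to the right of $b$ have gap above $\varepsilon_{\ell-2}$. Hence $\Delta(b)\ge16\varepsilon_\ell$. Also $\Delta(c)\le8\varepsilon_k$. By (2),
$$8\varepsilon_\ell\le\Delta(b)-\Delta(p)\le\kappa\,\frac{b-p}{c-p}\,8\varepsilon_k .$$
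Thus $c-p\le\kappa\rho4^{\ell-k}2^{-i}$, which puts $p$ in $\Phi^{g'}_{k,\ell}$. ∎

## C Proof of Theorem 8

Fix $g$ and the other groups' types. Suppose each worker $i$ in $g$ reports with quality $z_i(B)$ at price $B$. Compare the transcript with the one in which $g$'s labels are fair coins. The likelihood ratio is a product, over rounds and scored tasks, of factors
$$\frac12\sum_{y=\pm1}\ \prod_{i\text{ labeling }k}\big(1+yL_i(k)z_i(B_{g,t})\big).$$
Hence $\nu_g$ and expected side payments depend smoothly on the functions $z_i$, in the supremum norm.

Call $u$ *regular* if it is smooth on $[0,2]$ with $u>1$ and $u'<0<u''$. Regular functions form a convex set. Every $u$ from Lemma 4(1) is a uniform limit of regular ones: take Bernstein polynomials and add a small multiple of $e^{-B}$.

Give $g$ the type that Lemma 4(2) associates with a regular $u=1/x$. Fix a worker $i$ and a continuous function $f$. Let $D$ be the derivative of $\nu_g$ at $\epsilon=0$ when his quality alone becomes $x+\epsilon f$. It is a finite signed measure of total mass zero.

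It suffices to prove $D=0$. Summing over workers then shows that $\nu_g$ is constant along segments of regular functions, and continuity extends this to all types.

*The first-order condition.* Let $\Gamma(z)$ be the least expected cost of producing quality $z$. It is zero on $[0,x_L]$, where the worker can flip his labels at random. On $[x_L,x_H]$ it is attained by a cost threshold, and $\Gamma'(z)=\varphi^{-1}(z)/2$. Thus $\Gamma$ is continuously differentiable. Since $0<x<x_H$ on $[0,1]$, both signs of $\epsilon$ are feasible.

Against a reference with equilibrium quality $z_j(B)$, his rent per task is given by the envelope formula, as in Myerson (1981):
$$r_i(B)=\max_z\Big\{\tfrac12Bz_j(B)z-\Gamma(z)\Big\}=\frac12\int_0^B z_i(b)\,d\big(bz_j(b)\big).$$
The perturbation changes his payoff at a given price by $o(\epsilon)$, uniformly in the price. Let $\zeta$ be the derivative of his expected side payment. Equilibrium requires
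$$M\int r_i\,dD+\zeta=0.\tag{5}$$
When $z_i=z_j=x$, the rent is
$$r(B)=\frac14\Big(Bx(B)^2+\int_0^Bx(b)^2\,db\Big).$$

*Case (a).* Let the menu be $b_1<\dots<b_n$, and fix $k\ge2$. Add to $u$ a small, smooth, nonzero, nonnegative bump supported in $(b_{k-1},b_k)$. The result is regular and has the same values on the menu, so $D$ and $\zeta$ do not change. The rent is unchanged at $b_1,\dots,b_{k-1}$ and shifts by a common nonzero amount at $b_k,\dots,b_n$.

Subtracting the two instances of (5) gives $D(\{b_k,\dots,b_n\})=0$. This holds for every $k\ge2$, and $D$ has total mass zero. So $D=0$.

*Case (b).* Let $j$ be $i$'s partner. For a smooth $\xi$ with small $C^2$ norm, put
$$z_i=xe^{\xi},\qquad z_j=xe^{-\xi}.$$
These are the equilibrium qualities of some pair of types. Indeed, $\varphi'(Bx(B))=-u'/(u-Bu')$ is positive, and its derivative in $B$ is $-uu''/(u-Bu')^2<0$. So $B\mapsto(Bx,x)$, for $B\in[0,2]$, traces a graph with positive slope and strictly negative second derivative. The nearby curves $(Bz_j,z_i)$ and $(Bz_i,z_j)$ also trace increasing concave graphs with values in $(0,1)$. Extended by constants, they define functions $\varphi_i,\varphi_j$, and hence types, for which (1) holds.

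The law of a pair's labels depends only on the product of its qualities. Let $i$ deviate to $z_i(1+\epsilon f/x)$. The product becomes $x(x+\epsilon f)$ for every $\xi$. So (5) holds with the same $D$ and $\zeta$, while the rent is now
$$r_i(B)=r(B)-\frac12\int_0^Bb\,x(b)^2\xi'(b)\,db.$$
Take $\xi'(b)$ to be a small multiple of $b^k/x(b)^2$. Subtracting the two instances of (5) gives $\int B^{k+2}\,dD=0$ for all $k\ge0$. By the Weierstrass theorem, $D$ is concentrated at $0$. Its total mass is zero, so $D=0$. ∎

## D Proof of Theorem 10

We prove a more general statement. Fix $a_1\in[\alpha_m/3,1/2)$ and put $a_s=(1+a_{s-1})/3$ for $s\ge2$. We show that influence at most $T^{2a_1}$ forces worst-case regret
$$\Omega\big(T^{1-a_{m-1}}/\sqrt{\log T}\big).\tag{6}$$
Theorem 10 is the case $a_1=\alpha_m/3$. We may assume that the worst-case regret is at most $T^{3a_1}$, since $3a_1\ge\alpha_m\ge1-a_{m-1}$. Below, $C$ denotes constants independent of $T$ and of the mechanism.

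**Step 1: types with a prescribed optimum.** Put
$$B_0=\min\Big\{\frac12,\frac{P'(1/2)}{2\eta}\Big\},\qquad \sigma=\frac{\eta}{P'(1/2)-\eta B_0}.$$
Then $\sigma\le\Lambda$ and $\sigma B_0\le1$. For a convex $1$-Lipschitz $\psi$ with $\psi(0)\le2B_0$, define
$$u_\psi(B)=\max\{3/2,\ 2-\sigma(B-B_0)+\sigma\psi(B)\}.$$
This function is convex, nonincreasing and $2\sigma$-Lipschitz, with values in $[3/2,5]$. All our choices are nonconstant. By Lemma 4 they come from types, which satisfy Assumption 3 and have $x\le2/3$.

We claim that for a small constant $\delta\in(0,B_0/3)$ the following holds. Suppose $|b-B_0|\le\delta$, $|\psi(b)|\le\delta$, and $\psi(B)\ge\psi(b)+|B-b|/2$ for all $B$. Then
$$\Delta(B)\ge\frac\eta{16}\min\{|B-b|,\delta\}.\tag{7}$$
To see this, note that the smooth function $P(1/u)-\eta B/u^2$ has gradient $(-\eta/4,-\eta/(4\sigma))$ at $(B,u)=(B_0,2)$. For $|B-b|\le\delta$, the cutoff $3/2$ is inactive and the linear terms cancel, leaving
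$$U(B)-U(b)=-\frac\eta4\big(\psi(B)-\psi(b)\big)+O(\delta|B-b|)\le-\frac\eta{16}|B-b|.$$
By Lemma 4(3), $b$ is then a global maximizer and $U$ is monotone on each side of it. This proves (7).

The *decoy* type has $\psi(B)=|B-(B_0-\delta)|$.

**Step 2: hiding the optimum at all scales.** Let $J=\lceil\log_2T\rceil$ and $h_j=\delta2^{-j}$. At depth $j$, divide $[B_0,B_0+\delta)$ into $2^j$ equal half-open cells. Choose $\theta$ uniformly among the midpoints at depth $J$. Let $\theta_j$ be the midpoint of its cell at depth $j$. Define
$$V_j(B)=\Big(1-\frac j{2J}\Big)|B-\theta_j|-h_j,\qquad\psi_k=\max_{0\le j\le k}V_j .$$
The function $\psi_k$ depends only on $\theta_k$. For $j<J$ we have $V_j(\theta)\le-h_j/2\le-h_J$, so $\psi_J(\theta)=-h_J$. Since $\psi_J\ge V_J$, inequality (7) holds for $\psi_J$ with $b=\theta$.

For $k>j$,
$$V_k(B)-V_j(B)\le\frac32h_j-\frac{|B-\theta_j|}{2J}.$$
Consequently
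$$0\le\psi_J-\psi_j\le\tfrac32h_j,\qquad \psi_J(B)=\psi_j(B)\ \text{ if }|B-\theta|>4Jh_j.\tag{8}$$

**Step 3: the cost of one more bit.** For a set $S$ of groups, let $\mathbb P^S_j$ be the joint law of $\theta$ and the transcript when the groups in $S$ have the type given by $\psi_j$ and the others have the decoy type. Write $\mathbb P^S=\mathbb P^S_J$.

Let $p_j(S)$ be the largest probability, under $\mathbb P^S$, of guessing $\theta_j$ from the transcript. Let $Z_{g,j}$ count the rounds with $|B_{g,t}-\theta|\le4Jh_j$.

For qualities $x,x'\le2/3$, one round of a group's labels has Kullback–Leibler divergence at most $C(x-x')^2$. This follows by revealing the true labels and comparing a bounded number of Bernoulli variables. The chain rule and (8) give
$$\mathrm{KL}_j:=\mathrm{KL}(\mathbb P^S\,\|\,\mathbb P^S_j)\le C4^{-j}\sum_{g\in S}\mathbb E^SZ_{g,j}.\tag{9}$$

We use the inequality $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$ (Tsybakov 2009, Lemma 2.4). By the triangle inequality in $L^2$, it implies that every event $E$ satisfies
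$$\big|\sqrt{\mathbb P(E)}-\sqrt{\mathbb Q(E)}\big|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$

Take any guess of $\theta_{j+1}$. Its parent cell gives a guess of $\theta_j$. Under $\mathbb P^S_j$, the transcript is independent of $\theta_{j+1}$ given $\theta_j$, so the first guess succeeds exactly half as often as the second. Passing to $\mathbb P^S_j$ and back yields
$$\sqrt{p_{j+1}(S)}\le\sqrt{p_j(S)/2}+2\sqrt{\mathrm{KL}_j}.\tag{10}$$

**Step 4: induction on the number of groups.** We show that for $1\le s=|S|\le m-1$ and $0\le j\le J$,
$$p_j(S)\le C\sqrt J\,T^{a_s}2^{-j}.\tag{11}$$
First we claim that for $g\in S$ and $2^j\ge8J$,
$$\mathbb E^{S\setminus\{g\}}Z_{g,j}\le G2^{-j},\qquad G=CJ^{3/2}T^{3a_s},\tag{12}$$
where we take $C\ge1$. Note that an interval of radius $4Jh_j$ meets at most $10J$ cells of depth $j$.

If $s=1$, all groups are decoys under $\mathbb P^{\emptyset}$. Any price counted by $Z_{g,j}$ is at least $B_0-\delta/2$, so by (7) its gap for the decoy is at least $\eta\delta/32$. The regret assumption allows at most $CT^{3a_1}$ such rounds in expectation. Since $\theta$ is independent of the transcript, each is counted with probability at most $10J2^{-j}$.

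If $s\ge2$, each posted price supplies at most $10J$ guesses of $\theta_j$. Hence the left side of (12) is at most $10JT\,p_j(S\setminus\{g\})$. The induction hypothesis and $1+a_{s-1}=3a_s$ give (12).

Now apply the influence bound for each fixed $\theta$, and average:
$$\mathbb E^SZ_{g,j}\le G2^{-j}+T^{2a_1}.$$
Put $q_j=\sqrt{2^jp_j(S)}$ and $j_0=\lceil\frac13\log_2G\rceil$. For large $T$ we have $2^{j_0}\ge T^{1/6}\ge8J$. For $j\le j_0$, trivially $q_j\le2G^{1/6}$. For $j_0\le j<J$, (9) and (10) give
$$q_{j+1}\le q_j+C\big(\sqrt G\,2^{-j}+T^{a_1}2^{-j/2}\big).$$
The increments sum to at most $C(G^{1/6}+T^{a_1}G^{-1/6})$. This is $O(G^{1/6})$, since $T^{a_1}\le G^{1/3}$. Hence $2^jp_j(S)\le CG^{1/3}$, which is (11).

**Step 5: the last group.** Fix $g$ and let $S$ contain all the other groups. Choose the least $j$ for which the right side of (11) is at most $1/12$. For large $T$, we have $j\le J$ and
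$$h_j=\Omega\big(T^{-a_{m-1}}/\sqrt J\big).$$
An interval of radius $h_j$ meets at most three cells of depth $j$. So under $\mathbb P^S$, the expected number of rounds with $|B_{g,t}-\theta|\le h_j$ is at most $T/4$.

Switch $g$ to the type given by $\psi_J$. The expected number is now at most $T/4+T^{2a_1}\le T/2$, and the crowd is homogeneous. By (7), each remaining round costs at least $\eta h_j/16$. This holds for every $g$, so the regret averaged over $\theta$ is $\Omega(Th_j)$. Some $\theta$ therefore satisfies (6). ∎

## E Proof of Theorem 12

If $\beta\le2\alpha_m/3$, use Lemma 7 and Theorems 9 and 10. Otherwise set $a_1=\beta/2$ and continue recursion (3), so that
$$1-a_{m-1}=\frac12+\frac{1-\beta}{2\cdot3^{m-2}}.$$
The lower bound is (6).

For the upper bound, run `SPP_Forecast` with these $a_s$ and with $H=\max\{1,\tau/A^3\}$. In stage 1, probe each group directly at its own $Q^g_\ell$, in a block of length $wn_\ell$. Property $(\ast)$ is immediate for this stage, so Lemma 6 still holds.

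Since $\beta>1/3$, stage 1 lasts at most $2wn_0\tau^\beta/A\le\tau^\beta/16$ rounds of an epoch. All blocks therefore still fit, and stage 1 takes at most $T^\beta$ rounds overall. In every other round, a group's price depends only on the other groups' tables. Hence the influence is at most $T^\beta$.

On accurate tables, every level-$\ell$ probe now has gap $O(\varepsilon_\ell)$. As in Theorem 9, an epoch's probes cost $\tilde O(\tau^{a_{m-1}})$ and its default price costs $\tilde O(\tau^{1-a_{m-1}})$. Since $a_{m-1}<1/2$, summing over epochs gives the bound. ∎

## F The uniform prior

The uniform prior is not needed for the upper bound when each group is internally homogeneous. Suppose true labels have an unknown mean $\mu\in(-1,1)$. Suppose also that all tasks are scored, and that each of a worker's tasks appears equally often in his penalty terms.

Against peers of quality $x$, his expected total bonus is then
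$$\frac{Bx}2\sum_k\mathrm{Cov}(L_i(k),Y_k),$$
where $Y_k$ is the true label. Given a signal of quality $z$, each covariance is at most $(1-\mu^2)z$, with equality for truthful reporting. Thus the prior only multiplies $\eta$ and the argument of $\varphi$ by $1-\mu^2$, and (2) is unchanged.

A probe still estimates $x^2$ from products of labels, and it estimates the payment term from realized bonuses. With this change, the proofs of Lemmas 5–7 and Theorem 9 apply as written to such groups.
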